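# A Pathwise Proof of Adaptive Estimation for Monotone Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the white noise model, Kang (1998) showed that one estimate of $f(0)$ attains the minimax rate of mean square error over all classes of decreasing Lipschitz functions of order $0<\alpha\le 1$ and constant $M>1$. We give a shorter proof for the same estimate and every positive threshold. The squared error is bounded, path by path, by a stopped sum that depends on the noise and the class but not on $f$. One geometric series then bounds the mean of this sum.

**Keywords:** White noise model; Adaptive estimation; Decreasing function; Lipschitz classes; Stopping time; Wald's identity

## 1. INTRODUCTION

Estimation under an order restriction is a classical part of nonparametric statistics, going back to Grenander (1956) and surveyed by Barlow, Bartholomew, Bremner and Brunk (1972). When the smoothness of the function is known, monotonicity does not improve the minimax rate at a point; see Kiefer (1982). It matters when the smoothness is unknown. For unrestricted Lipschitz classes, Lepskii (1991) and Brown and Low (1996) showed that adaptation at a point costs a logarithmic factor. Kang (1998) showed that for decreasing functions and orders at most one this cost disappears. The estimate halves its bandwidth until two averages, one on each side of the origin, are close.

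Related procedures have been studied since. Low and Kang (2002) continued the work on monotone functions. Cai, Low and Xia (2013) used a stopping rule of the same kind for confidence intervals, and analyzed it by showing that the selected index concentrates around an ideal one. Cai and Low (2015) treated convex functions, and Cator (2011) proved local adaptivity of the monotone least squares estimate. We have not been able to consult the text of Low and Kang (2002), so our comparison is with Kang (1998).

That proof decomposes the risk at each bandwidth into bias and variance. It controls the bias in two cases, one of which needs a Gaussian tail inequality and a maximization. It then cuts the risk at an ideal index shifted by an auxiliary integer, and bounds three sums separately.

In this article we remove $f$ before taking any expectation, and these steps become unnecessary. At the selected index, the stopping inequality itself bounds the bias by the noise. The selected index is in turn no later than a geometric waiting time defined by the noise. A single expectation remains, and $f$ does not appear in it.

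Several ingredients are borrowed. The estimate, the theorem, the bias bound from monotonicity, the independence of the successive comparisons, and the role of a continuation probability below $1/2$ are all due to Kang (1998). Reading an error bound off a selection rule is familiar from the method of Lepskii (1991). Pathwise bounds in terms of noise averages are also standard for isotonic regression, as in Zhang (2002). The stopped sum is handled by the usual argument for Wald's identity. Our contribution is to combine these into one bound on the whole error that is free of $f$.

Section 2 describes the estimate and states the theorem. Section 3 gives the proof, which uses no result from the papers above.

## 2. MAIN RESULT

We observe

$$X_n(dt)=f(t)\,dt+\frac1{\sqrt n}\,W(dt),\qquad -1\le t\le 1, \tag{2.1}$$

where $W$ is a standard Brownian motion started at $t=-1$. Let $\mathcal F_D(\alpha,M)$ be the class of decreasing (that is, nonincreasing) functions on $[-1,1]$ with $|f(y)-f(x)|\le M|y-x|^\alpha$ for all $x,y$.

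Let $K$ be a kernel, by which we mean a square integrable function supported on $[-1,1]$ with $\int K=1$. It may take negative values. For $j=0,1,2,\dots$ put

$$h_j=2^{-j}n^{-1/3},\qquad s_j^2=\frac{2}{nh_j}=2^{j+1}n^{-2/3},$$

and define

$$\tilde f_j=\int\frac1{h_j}K\Big(\frac t{h_j}\Big)X_n(dt), \tag{2.2}$$

$$\hat f_{Lj}=\frac{X_n(-h_j)-X_n(-2h_j)}{h_j},\qquad \hat f_{Rj}=\frac{X_n(2h_j)-X_n(h_j)}{h_j}. \tag{2.3}$$

These statistics are all defined exactly when $2h_0\le1$, so $n\ge 8$ throughout. For a fixed $\lambda>0$, the selected index and the estimate are

$$N=\min\{j\ge0:\hat f_{Lj}-\hat f_{Rj}\le\lambda s_j\},\qquad \hat f_n=\tilde f_N. \tag{2.4}$$

The proof will show that $N$ is almost surely finite. This is the estimate of Kang (1998), whose $I_j$ is $\mathbf 1(N=j)$. (Inside the product in formula (2.6) of that paper, the subscript $j$ should read $i$, as it does in formula (3.7) there.)

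The estimate uses neither $\alpha$ nor $M$. Since the minimax rate over $\mathcal F_D(\alpha,M)$ is $n^{-2\alpha/(2\alpha+1)}$, the following theorem says that it is adaptive.

**Theorem 2.1** (Kang, 1998)**.** *For every kernel $K$ and every $\lambda>0$ there is a constant $C$, depending only on $K$ and $\lambda$, such that*

$$\sup_{f\in\mathcal F_D(\alpha,M)}E\big[\hat f_n-f(0)\big]^2\le C\,M^{\frac2{2\alpha+1}}\,n^{-\frac{2\alpha}{2\alpha+1}} \tag{2.5}$$

*for all $0<\alpha\le1$, $M>1$ and $n\ge8$.*

The proof gives an explicit $C$, and it gives a little more than (2.5). If all the functions in the class are observed with the same $W$, then one random variable dominates all their squared errors at once, and its mean is at most the right side of (2.5).

## 3. PROOF OF THE MAIN RESULT

We first separate signal from noise by writing

$$\tilde f_j=\int K(u)f(h_ju)\,du+s_jU_j,\qquad \hat f_{Lj}-\hat f_{Rj}=\tau_j+s_jZ_j. \tag{3.1}$$

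Here $\tau_j$ is the average of $f$ over $[-2h_j,-h_j]$ minus its average over $[h_j,2h_j]$. The variables $U_j\sim N(0,\|K\|_2^2/2)$ and $Z_j\sim N(0,1)$ do not involve $f$. They are determined by the increments of $W$ on $\{|t|\le h_j\}$ and on $\{h_j\le|t|\le2h_j\}$, respectively. Set

$$Y_j=|U_j|+\|K\|_1\,|\lambda-Z_j|.$$

Since $(x+y)^2\le2x^2+2y^2$, we have $EY_j^2\le A$, where $A=\|K\|_2^2+2(1+\lambda^2)\|K\|_1^2$.

The first lemma involves no probability, and the second does not involve $f$.

**Lemma 3.1.** *If $f$ is decreasing and $N=j$, then $|\hat f_n-f(0)|\le s_jY_j$.*

**Proof:** For $|t|\le h_j$, both $f(t)$ and $f(0)$ lie between the two averages that define $\tau_j$, so $|f(t)-f(0)|\le\tau_j$. As $\int K=1$, (3.1) gives

$$|\tilde f_j-f(0)|\le s_j|U_j|+\|K\|_1\tau_j .$$

Stopping at $j$ requires $\tau_j\le s_j(\lambda-Z_j)$. Substituting this proves the lemma. □

**Lemma 3.2.** *For an integer $J\ge0$, let $T=\min\{j\ge J:Z_j\le\lambda/2\}$, and let $p=P(Z_0>\lambda/2)<1/2$. Then $T$ is almost surely finite and*

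$$E\sum_{j=0}^Ts_j^2Y_j^2\le\frac{2A}{1-2p}\,s_J^2. \tag{3.2}$$

**Proof:** The $Z_j$ are independent, so $P(T=J+k)=(1-p)p^k$ for $k\ge0$, and $T$ is almost surely finite. The event $\{T\ge j\}$ is determined by $Z_0,\dots,Z_{j-1}$, hence by the increments of $W$ on $\{|t|\ge2h_j\}$. It is therefore independent of $Y_j$. Since $s_j^2$ doubles at each step,

$$E\sum_{j=0}^Ts_j^2Y_j^2\le A\,E\sum_{j=0}^Ts_j^2\le2A\,Es_T^2=2As_J^2(1-p)\sum_{k=0}^\infty(2p)^k\le\frac{2A}{1-2p}\,s_J^2. \qquad\square$$

**Proof of Theorem 2.1:** Let $r=M^{\frac1{2\alpha+1}}n^{-\frac\alpha{2\alpha+1}}$, so that $M(nr^2)^{-\alpha}=r$. Let $c=1+16/\lambda$, and let $J\ge0$ be the first index with $s_J\ge cr$. Because $M>1$ and $\alpha\le1$, we have $s_0^2=2n^{-2/3}\le2r^2$. As $s_j^2$ doubles at each step, it follows that $s_J^2\le2c^2r^2$.

For $f\in\mathcal F_D(\alpha,M)$ and $j\ge J$,

$$\tau_j\le M(4h_j)^\alpha=M\Big(\frac8{ns_j^2}\Big)^\alpha\le8M(nr^2)^{-\alpha}=8r\le\frac\lambda2\,s_j. \tag{3.3}$$

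With $T$ as in Lemma 3.2, this gives $\tau_T+s_TZ_T\le\lambda s_T$, and hence $N\le T$. By Lemma 3.1,

$$\big[\hat f_n-f(0)\big]^2\le s_N^2Y_N^2\le\sum_{j=0}^Ts_j^2Y_j^2. \tag{3.4}$$

The last sum is the same for every $f$ in the class. By Lemma 3.2 its mean is at most $4Ac^2r^2/(1-2p)$. This proves (2.5) with $C=4Ac^2/(1-2p)$. □
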